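\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{question}[definition]{Question}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\ox}{\otimes}
\newcommand{\1}{\mathbf{1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
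\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Cd}{C_{\mathrm{det}}}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}

\begin{document}

\title{Fully Quantum Arbitrarily Varying Channels:\protect\\ Symmetrizability, and Undecidability\protect\\ under a Jamming Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boche, Deppe, N\"otzel and Winter asked when the deterministic classical capacity of a fully quantum arbitrarily varying channel (QAVC) is zero. For finite dimensional systems and an unconstrained jammer, we prove that this happens exactly when two single-letter linear maps exchange the roles of sender and jammer, and all their tensor powers produce inputs that the jammer can realize. One map does not suffice in general. The maps can always be chosen completely positive or copositive if and only if all tensor-stable positive maps are of these two kinds, which is an open problem. If the sender or the jammer holds a qubit they can be so chosen, and three semidefinite programs decide the question.

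When the jammer has a cost budget, as in the theory of Csisz\'ar and Narayan, no algorithmic criterion exists. We reduce the estimation of the quantum capacity of an arbitrary channel to the positivity problem. Combined with Xiao's recent uncomputability theorem, this shows that it is undecidable whether a finite dimensional QAVC with classical output, algebraic data and a jamming budget has capacity zero or at least any prescribed number of bits.
\end{abstract}

\section{Fully quantum AVC and zero capacity}

A \emph{fully quantum arbitrarily varying channel (QAVC)}, in the sense of Boche, Deppe, N\"otzel and Winter \cite{BDNW}, is a completely positive and trace preserving (cptp) map $\cN:\cL(A\ox J)\to\cL(B)$. The sender Alice feeds $A$, the jammer Jamie feeds $J$, and Bob receives $B$. All Hilbert spaces in this paper are finite dimensional, and $\cS(A)$ is the set of states on $A$. On a block of $\ell$ letters, Alice and Jamie may each use entangled states. For an operator $\sigma$ on $J^\ell$ we write
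\[
 \cN^{\ox\ell}_\sigma:=\cN^{\ox\ell}(\,\cdot\ox\sigma),\qquad
 \cK_\ell:=\{\cN^{\ox\ell}_\sigma:\sigma\in\cS(J^\ell)\}.
\]
Thus $\cK_\ell$ is the compact convex set of channels that Jamie can induce.

A \emph{deterministic code} consists of possibly mixed states $\rho_1,\ldots,\rho_M$ on $A^\ell$ and a POVM $(D_m)$ on $B^\ell$. Its error against $\sigma$ is the average over $m$ of
\[
 e(m,\sigma):=\tr\,(\1-D_m)\,\cN^{\ox\ell}(\rho_m\ox\sigma).
\]
The capacity $\Cd(\cN)$ is the supremum of $\limsup\frac1\ell\log M$ over sequences of codes whose error tends to zero uniformly in $\sigma$. Logarithms are binary.

As observed in \cite{BDNW}, Bob's tests are observables for Jamie. For a state $\alpha$ on $A$ and $E\geq0$ on $B$, the operator
\begin{equation}\label{eq:obs}
 \cN^*_\alpha(E):=\tr_A\,(\alpha\ox\1)\cN^*(E)\ \geq 0
\end{equation}
satisfies $\tr\sigma\cN^*_\alpha(E)=\tr E\,\cN(\alpha\ox\sigma)$. Product inputs and product tests give tensor products of these operators.

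The dichotomy theorem of \cite{BDNW} states that if $\Cd(\cN)>0$, the deterministic classical and quantum capacities equal their random coding versions, and that otherwise both vanish. The first question left open there is which of the two cases occurs.

For a classical channel the answer is due to Ericson \cite{Ericson} and to Csisz\'ar and Narayan \cite{CN}. The capacity is zero if and only if the channel is \emph{symmetrizable}: Jamie can pass a fake input letter through a stochastic map in such a way that the output is symmetric in the true and the fake letter. If Jamie has a cost budget, one compares it with the cost of symmetrizing \cite{CN}, which is found by linear programming. Ahlswede and Blinovsky \cite{AB} extended the unconstrained criterion to quantum outputs. For quantum inputs and a classical jammer, Ahlswede \emph{et al.} \cite{ABBN} gave a multi-letter criterion, which asks for a separate attack for every block length and every finite set of codewords; see also \cite{BN}. Later work on the fully quantum model has treated simultaneous transmission \cite{BJS}, entanglement assistance \cite{Belzig} and infinite dimensional jammers \cite{CYB}.

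We address the question in both settings. Without a budget, Theorem~\ref{thm:main} shows that zero capacity is always due to one pair of single-letter maps, which serves for all codes. Theorem~\ref{thm:tsp} shows that simplifying the positivity condition on these maps to complete positivity or copositivity is equivalent to a problem of M\"uller-Hermes, Reeb and Wolf \cite{MRW}. With a budget, Theorem~\ref{thm:reduction} embeds the quantum capacity of an arbitrary channel in the positivity problem. By a recent theorem of Xiao \cite{Xiao}, that problem is then undecidable (Corollary~\ref{cor:undecidable}).

\section{Vanishing capacity:\protect\\ from block codes to a symmetrizing pair}

Jamie knows the code. He can therefore compute his state from the description of a fake codeword, and the map he uses need not be a physical operation.

\begin{definition}\label{def:sym}
A Hermiticity and trace preserving linear map $T:\cL(A)\to\cL(J)$ is \emph{realizable} for $\cN$ if
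\[
 \cN^{\ox\ell}_{T^{\ox\ell}(\rho)}\in\cK_\ell
 \quad\text{for all $\ell$ and all $\rho\in\cS(A^\ell)$.}
\]
Two realizable maps $T,T'$ form a \emph{symmetrizing pair} if
\begin{equation}\label{eq:pair}
 \cN\bigl(\rho\ox T(\rho')\bigr)=\cN\bigl(\rho'\ox T'(\rho)\bigr)
\end{equation}
for all $\rho,\rho'\in\cL(A)$. We call $\cN$ \emph{symmetrizable} if it has such a pair.
\end{definition}

Let $\Theta$ be the transposition on $A$. If $T$ is cptp, then $T$ and $T\circ\Theta$ are realizable, because all their tensor powers are positive.

\begin{theorem}\label{thm:main}
A finite dimensional QAVC has $\Cd(\cN)=0$ if and only if it is symmetrizable. In that case every code with $M$ messages has error at least $\frac{M-1}{2M}$ against some jammer state.
\end{theorem}

We prepare the proof with three lemmas. The first two adapt the multi-letter criteria of \cite{ABBN,BN} to an entangled jammer. The third removes the dependence of the attack on the block length.

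\begin{lemma}\label{lem:two}
If $\Cd(\cN)=0$, then for every $n$ and all states $\alpha_+,\alpha_-$ on $A^n$ there are states $\tau,\tau'$ on $J^n$ with
$\cN^{\ox n}(\alpha_+\ox\tau)=\cN^{\ox n}(\alpha_-\ox\tau')$.
\end{lemma}

\begin{proof}
Otherwise the two compact convex sets of outputs are separated by an observable $X$, with $\pm\tr X\cN^{\ox n}(\alpha_\pm\ox\sigma)\geq1$ for all states $\sigma$. Expanding the exponential, we find $\theta>0$ and $\vartheta<1$ such that
\[
 0\leq(\cN^{\ox n})^*_{\alpha_\pm}\bigl(e^{\mp\theta X}\bigr)\leq\vartheta\1 .
\]
Take a code in $\{\pm1\}^b$ with minimum distance at least $b/4$. For the word $w$, Alice sends $\bigotimes_j\alpha_{w_j}$. Bob measures $X$ on each block, with results $x_j$, and picks the word that maximizes $\sum_jw_jx_j$. A competitor differing from $w$ on the set $D$ wins or ties with probability at most
\[
 \EE\exp\Bigl(-\theta\sum_{j\in D}w_jx_j\Bigr)\leq\vartheta^{b/4}.
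\]
This holds for every jammer state, since the corresponding observable is a tensor product. For codes of sufficiently small positive rate the union bound tends to zero, so $\Cd(\cN)>0$.
\end{proof}

Let $\cW_\ell$ be the set of bilinear maps $W:\cL(A^\ell)\times\cL(A^\ell)\to\cL(B^\ell)$ such that
\[
 W(\,\cdot\,,\rho)\in\cK_\ell\ \text{ and }\ W(\rho,\,\cdot\,)\in\cK_\ell
 \quad\text{for all }\rho\in\cS(A^\ell).
\]
It is compact, convex and invariant under permutations of the $\ell$ letters.

\begin{lemma}\label{lem:block}
If $\Cd(\cN)=0$, then $\cW_\ell\neq\emptyset$ for every $\ell$.
\end{lemma}

\begin{proof}
Put $\cM=\cN^{\ox\ell}$. We first show that for any states $\rho_1,\ldots,\rho_k$ on $A^\ell$ there are states $\sigma_b,\sigma'_a$ on $J^\ell$ with
\begin{equation}\label{eq:finite}
 \cM(\rho_a\ox\sigma_b)=\cM(\rho_b\ox\sigma'_a)\qquad(a,b\in[k]).
\end{equation}
Fix $M$, let $\cX=[k]^{2M}$, and take one copy of $\cM$ for each $x\in\cX$. On this super-block define the codewords $\alpha_m=\bigotimes_{x\in\cX}\rho_{x_m}$, for $m\in[2M]$. Apply Lemma~\ref{lem:two} to the two states
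\[
 \frac1M\sum_{m\leq M}\alpha_m^{\ox n},\qquad\frac1M\sum_{m'>M}\alpha_{m'}^{\ox n}.
\]
The resulting equation remains true if we average over permutations of the $n$ super-blocks, or trace some of them out. By compactness, we may therefore choose solutions $\tau_n,\tau'_n$ that are permutation invariant and consistent under partial traces. The quantum de Finetti theorem \cite{Stormer,HM} says that such sequences have the form $\tau_n=\EE\,\zeta^{\ox n}$ and $\tau'_n=\EE\,\zeta'^{\ox n}$, with random states $\zeta,\zeta'$ on one super-block.

Let $m\leq M$ be uniform and independent of $\zeta$, and let $m'>M$ be uniform and independent of $\zeta'$. The bounded random matrices $\cM^{\ox\cX}(\alpha_m\ox\zeta)$ and $\cM^{\ox\cX}(\alpha_{m'}\ox\zeta')$ have the same moments, hence the same distribution. So we can couple $(m,\zeta)$ with $(m',\zeta')$ in such a way that the two matrices are equal almost surely. Writing $\zeta_x,\zeta_x'$ for the marginals at position $x$, we get
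\begin{equation}\label{eq:coupled}
 \cM(\rho_{x_m}\ox\zeta_x)=\cM(\rho_{x_{m'}}\ox\zeta'_x)\qquad(x\in\cX).
\end{equation}

For fixed $\zeta$ and uniform $x$, consider the orthogonal (Hoeffding) decomposition $\zeta_x=\sum_{I\subset[2M]}\zeta^I(x)$. Here $\zeta^I$ depends only on the coordinates in $I$ and has mean zero in each of them, and $\sum_I\EE_x\|\zeta^I\|_2^2=\EE_x\|\zeta_x\|_2^2\leq1$. Set
\[
 w(m,\zeta):=\sum_{I:\ I\cap[M]=\{m\}}\EE_x\|\zeta^I\|_2^2 .
\]
As $m$ is independent of $\zeta$, we have $\EE w\leq1/M$. Define $w'(m',\zeta')$ in the same way with the second half of the coordinates. Then there is a realization of $(m,\zeta,m',\zeta')$ that satisfies (\ref{eq:coupled}) and $w+w'\leq2/M$. Fix it, and put
\begin{align*}
 \sigma_{ab}&=\EE_x[\zeta_x|x_m=a,x_{m'}=b], & \sigma_b&=\EE_x[\zeta_x|x_{m'}=b],\\
 \sigma'_{ab}&=\EE_x[\zeta'_x|x_m=a,x_{m'}=b], & \sigma'_a&=\EE_x[\zeta'_x|x_m=a].
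\end{align*}
By (\ref{eq:coupled}), $\cM(\rho_a\ox\sigma_{ab})=\cM(\rho_b\ox\sigma'_{ab})$. Moreover $\sigma_{ab}-\sigma_b$ is the value of $\zeta^{\{m\}}+\zeta^{\{m,m'\}}$, so $\|\sigma_{ab}-\sigma_b\|_2^2\leq2k^2/M$. The same bound holds for $\sigma'_{ab}-\sigma'_a$. A limit point as $M\to\infty$ solves (\ref{eq:finite}).

By Tychonoff's theorem, (\ref{eq:finite}) can now be solved for all states at once. That is, there are functions $\sigma,\sigma':\cS(A^\ell)\to\cS(J^\ell)$ with
\[
 W(\rho,\rho'):=\cM\bigl(\rho\ox\sigma(\rho')\bigr)=\cM\bigl(\rho'\ox\sigma'(\rho)\bigr).
\]
The first expression is affine in $\rho$, and the second is affine in $\rho'$. Hence $W$ extends to a bilinear map, which lies in $\cW_\ell$.
\end{proof}

\begin{lemma}\label{lem:product}
If $\cW_\ell\neq\emptyset$ for all $\ell$, then there is a $W\in\cW_1$ with $W^{\ox\ell}\in\cW_\ell$ for all $\ell$.
\end{lemma}

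\begin{proof}
We show that the sets $\cW_\ell$ are closed under conditioning, and then use St{\o}rmer's extreme point argument \cite{Stormer}. Let $W\in\cW_{\ell+1}$, let $\alpha,\beta$ be states on $A$, and let $0\leq E\leq\1$ on $B$. Define
\[
 W^{\alpha\beta E}(\rho,\rho'):=\tr_{B_1}(E\ox\1)\,W(\alpha\ox\rho,\beta\ox\rho').
\]
Fix a state $\rho'$ and write $W(\,\cdot\,,\beta\ox\rho')=\cN^{\ox(\ell+1)}_\sigma$ with a state $\sigma$. Then
\[
 W^{\alpha\beta E}(\,\cdot\,,\rho')=\cN^{\ox\ell}_{\tilde\sigma},\qquad
 \tilde\sigma=\tr_{J_1}\bigl(\cN^*_\alpha(E)\ox\1\bigr)\sigma\geq0 .
\]
In particular $p=\tr W^{\alpha\beta E}(\rho,\rho')$ does not depend on the state $\rho$. The same reasoning applies with the two arguments exchanged. So $p$ does not depend on $\rho'$ either, and $W^{\alpha\beta E}\in p\,\cW_\ell$. For $E=\1$ we have $\cN^*_\alpha(\1)=\1$, and the two versions of the formula show that $W^{\alpha\beta\1}$ depends on neither $\alpha$ nor $\beta$. We call it the marginal of $W$. It lies in $\cW_\ell$.

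Let $\cW_\infty$ be the set of sequences $(W_\ell)_{\ell\geq1}$ of permutation invariant elements $W_\ell\in\cW_\ell$, each the marginal of the next. It is compact and convex. It is not empty, because averaging an element of $\cW_n$ over permutations and taking marginals gives the first $n$ terms, for any $n$. Let $(W_\ell)$ be an extreme point.

Given $\alpha,\beta,E$, put $p=\tr E\,W_1(\alpha,\beta)$. We have
\[
 W_\ell=W_{\ell+1}^{\alpha\beta E}+W_{\ell+1}^{\alpha\beta(\1-E)} .
\]
Contractions on different letters commute, so the two sequences on the right lie in $p\,\cW_\infty$ and $(1-p)\cW_\infty$. Extremality gives $W_{\ell+1}^{\alpha\beta E}=pW_\ell$, which is also true, trivially, if $p\in\{0,1\}$. States and effects span the operator spaces, so $W_{\ell+1}=W_1\ox W_\ell$ for all $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Cd(\cN)=0$, and take $W$ from Lemmas~\ref{lem:block} and~\ref{lem:product}. Choose states $\rho_b$ that form a basis of $\cL(A)$, and states $\sigma_b$ with $W(\,\cdot\,,\rho_b)=\cN_{\sigma_b}$. The linear map $T:\rho_b\mapsto\sigma_b$ preserves Hermiticity and trace, and $W(\rho,\rho')=\cN(\rho\ox T(\rho'))$. It is realizable, because
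\[
 \cN^{\ox\ell}_{T^{\ox\ell}(\rho)}=W^{\ox\ell}(\,\cdot\,,\rho)\in\cK_\ell
\]
for every state $\rho$. The other argument of $W$ gives $T'$ in the same way, and (\ref{eq:pair}) holds.

Conversely, let $(T,T')$ be a symmetrizing pair. Given a code, let $\sigma_m$ and $\sigma'_m$ be states that induce the same channels as $T^{\ox\ell}(\rho_m)$ and $T'^{\ox\ell}(\rho_m)$. The $\ell$-th tensor power of (\ref{eq:pair}) gives
$\cN^{\ox\ell}(\rho_m\ox\sigma_{m'})=\cN^{\ox\ell}(\rho_{m'}\ox\sigma'_m)$. Thus $e(m,\sigma_{m'})+e(m',\sigma'_m)\geq1$ whenever $m\neq m'$. Summing over these pairs, the error against $\frac1{2M}\sum_m(\sigma_m+\sigma'_m)$ is at least $\frac{M-1}{2M}$.
\end{proof}

The dichotomy of \cite{BDNW} now takes the following form.

\begin{corollary}
The deterministic classical and quantum capacities of a finite dimensional QAVC are both zero if it is symmetrizable. Otherwise they equal the respective random coding capacities. \qed
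\end{corollary}

\begin{remark}
Classically, one would replace $T$ and $T'$ by their average. Here the average need not be realizable, and two maps are really needed. Let $A$ be a qubit, let $\cM$ be an informationally complete measurement on it, and let $J=A\oplus A$. With $\sigma_1,\sigma_2$ the diagonal blocks of $\sigma$, put
\[
 \cN(\rho\ox\sigma)=\cM(\rho)\ox\sigma_1+\cM(\Theta\sigma_2)\ox\rho .
\]
This is cptp, since $\cM\circ\Theta$ is again a measurement. The maps $T(\rho)=\rho\oplus0$ and $T'(\rho)=0\oplus\Theta\rho$ form a symmetrizing pair.

Suppose instead that (\ref{eq:pair}) holds with $T=T'$, and call the diagonal blocks of this map $U_1$ and $\Theta U_2$. Since $\cM$ is injective,
\[
 \rho\ox U_1\rho'+U_2\rho'\ox\rho=\rho'\ox U_1\rho+U_2\rho\ox\rho' .
\]
For linearly independent $\rho,\rho'$, reduce the first factor modulo their span. This shows that $U_2\rho$ lies in that span. As $\rho'$ is arbitrary, $U_2$ is a multiple of the identity. The same holds for $U_1$, and then $U_1=U_2=\frac12\id$. On a maximally entangled state, $T^{\ox2}$ therefore has a diagonal block that is not positive. The map $\cN^{\ox2}_\sigma$ determines the diagonal blocks of $\sigma$, so $T$ is not realizable.
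\end{remark}

\section{Semidefinite criteria:\protect\\ the role of tensor-stable positivity}

Realizability still refers to all tensor powers. Following \cite{MRW}, call a linear map $\cP$ \emph{tensor-stable positive} if every $\cP^{\ox\ell}$ is positive. Call it \emph{trivial} if $\cP$ or $\cP\circ\Theta$ is completely positive. Whether non-trivial tensor-stable positive maps exist is open; see \cite{DBH} for the present status. It is proved in \cite{MRW} that there are none if the input or the output is a qubit.

If we restrict $T$ and $T'$ to trivial maps, then (\ref{eq:pair}) becomes a semidefinite feasibility problem for their Choi matrices. There are three such problems, according to whether none, one or both of the maps involve $\Theta$. We say that the \emph{semidefinite criterion holds for $\cN$} if $\Cd(\cN)=0$ is equivalent to the feasibility of one of them.

\begin{theorem}\label{thm:tsp}
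For every $d$, the following are equivalent.
\begin{enumerate}
\item[(a)] The semidefinite criterion holds for every finite dimensional QAVC with $|A|=d$.
\item[(b)] Every tensor-stable positive map from $\cL(\CC^d)$ to a matrix algebra is trivial.
\end{enumerate}
The semidefinite criterion holds unconditionally if $|A|=2$ or $|J|=2$.
\end{theorem}

One direction rests on the fact that any non-constant map can be made the only solution of (\ref{eq:pair}).

\begin{proposition}\label{prop:universal}
Let $\cP:\cL(A)\to\cL(J)$ preserve Hermiticity and trace, and not be constant on states. Then there is a QAVC $\cN_\cP$ with inputs $A,J$ and classical output for which $T=T'=\cP$ is the only trace preserving solution of (\ref{eq:pair}). Moreover, $\Cd(\cN_\cP)=0$ if and only if $\cP$ is tensor-stable positive.
\end{proposition}

\begin{proof}
Take an informationally complete POVM $(M_y)_{y\in\cY}$ on $J$ whose elements are so close to $\1/|\cY|$ that $\cP^*(M_y)\geq0$. The channel measures $A$ with $(\cP^*(M_y))$ and $J$ with $(M_y)$, and gives Bob the two results as an \emph{unordered} pair.

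Associate with $\sigma\in\cL(J)$ the linear form $g_\sigma=\sum_y\tr(\sigma M_y)z_y$ in commuting variables $z_y$. It determines $\sigma$. The output on $\rho\ox\sigma$ has generating polynomial $g_{\cP\rho}\,g_\sigma$, so (\ref{eq:pair}) reads
\[
 g_{\cP\rho}\,g_{T\rho'}=g_{\cP\rho'}\,g_{T'\rho}.
\]
Given a state $\rho'$, pick a state $\rho$ with $\cP\rho\neq\cP\rho'$. All four forms equal $1$ at $z=(1,\ldots,1)$, so unique factorization gives $T\rho'=\cP\rho'$. Hence $T=\cP$, and likewise $T'=\cP$.

The linear map $\sigma\mapsto(\cN_\cP)_\sigma$ is injective, and so are its tensor powers. Thus $\cP$ is realizable exactly when every $\cP^{\ox\ell}$ maps states to states. Theorem~\ref{thm:main} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tsp}]
Suppose that $\cP$ violates (b). For small $\epsilon>0$, replace it by
\[
 \rho\ \longmapsto\ \epsilon\cP(\rho)\ \oplus\ \tr\bigl[(\1-\epsilon\cP^*(\1))\rho\bigr].
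\]
This map is trace preserving and still non-trivial, hence not constant. Its tensor powers are direct sums of products of copies of $\cP$ with positive functionals, so they are positive. By Proposition~\ref{prop:universal}, (a) fails.

Now assume (b). By Theorem~\ref{thm:main}, it suffices to replace a realizable $T$ by a trivial map without changing any $\cN_{T(\rho)}$. Let $\cO\subset\cL(J)$ be the span of the observables (\ref{eq:obs}). It contains $\1$ and is closed under adjoints. Two operators on $J^\ell$ induce the same map exactly when they agree as functionals on $\cO^{\ox\ell}$. Let $\varphi:\cO\to\cL(A)$ be the restriction of $T^*$. For $0\leq Z\in\cO^{\ox\ell}$ and a state $\rho$, realizability provides a state $\sigma$ with
\[
 \tr\rho\,\varphi^{\ox\ell}(Z)=\tr\sigma Z\geq0 .
\]
So all $\varphi^{\ox\ell}$ are positive. If $\varphi$ or $\Theta\varphi$ is completely positive, Arveson's theorem \cite{Arveson} extends it to a unital completely positive map on $\cL(J)$. Taking the adjoint, composed with $\Theta$ in the second case, gives the required replacement.

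Otherwise there are positive semidefinite $k\times k$ block matrices $(X_{ij})$ and $(Y_{ij})$ with entries in $\cO$ such that neither $(\varphi(X_{ij}))$ nor $(\Theta\varphi(Y_{ij}))$ is positive semidefinite. Let $\Gamma:\cL(\CC^{2k})\to\cO$ be the completely positive map with Choi matrix $(X_{ij})\oplus(Y_{ij})$. Then $\varphi\circ\Gamma$ is tensor-stable positive and non-trivial. So is its adjoint, contradicting (b).

For $|A|=2$, (b) is the result of \cite{MRW}. For $|J|=2$ we check directly that $\varphi$ or $\Theta\varphi$ is completely positive. If $\dim\cO=4$, this is again \cite{MRW}. If $\dim\cO\leq2$, then $\cO$ is a commutative algebra and positivity suffices. If $\dim\cO=3$, then in a suitable basis $\cO$ consists of the symmetric matrices. Every positive map on $2\times2$ matrices agrees on these with a completely positive map \cite[Thm.~7]{Choi}, and we apply this to $X\mapsto\frac12\varphi(X+X^{T})$.
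\end{proof}

\section{Jamming budgets:\protect\\ from quantum capacity to undecidability}

Let $G\geq0$ be a cost observable on $J$, and let $G^{(n)}=\frac1n\sum_iG_i$ be the cost per letter on $J^n$. Given a budget $\Lambda>0$, call a state \emph{admissible} if it is supported on the spectral subspace $\{G^{(n)}\leq\Lambda\}$. For classical $J$ this is the state constraint of \cite{CN}. We write $\Cd(\cN,G,\Lambda)$ for the capacity against admissible states.

\begin{theorem}\label{thm:reduction}
Let $\cM$ be a finite dimensional quantum channel, with ordinary quantum capacity $Q(\cM)$. Let $q>0$ be rational and $c\geq1$ an integer. There are a finite dimensional QAVC $\cN$ with classical output, a cost observable $G$ and a rational budget $\Lambda$ such that
\begin{align*}
 Q(\cM)>q\quad&\Longrightarrow\quad\Cd(\cN,G,\Lambda)\geq c,\\
 Q(\cM)\leq q-1\quad&\Longrightarrow\quad\Cd(\cN,G,\Lambda)=0 .
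\end{align*}
If the Choi matrix of $\cM$ has algebraic entries, then $\cN$ and $G$ have algebraic entries, and $(\cN,G,\Lambda)$ is computable from $(\cM,q,c)$.
\end{theorem}

The unordered pairs of Proposition~\ref{prop:universal} force Jamie to reproduce one of Alice's signals. We now give him an additional register, unseen by Bob, and let the cost depend on its correlations with the signal. How cheaply he can forge then depends on how much the purifying system knows about the signal. This is where quantum error correction enters.

Let $\Phi:\cL(A_0)\to\cL(B_0)$ be a channel, $H$ a further system and $G_0\geq0$ an observable on $B_0\ox H$. Define the \emph{forging cost} of a state $\omega$ on $B_0^n$, and its largest value, by
\begin{align*}
 f_n(\omega)&:=\min\bigl\{\tr\sigma G_0^{(n)}:\sigma\geq0,\ \tr_{H^n}\sigma=\omega\bigr\},\\
 \kappa&:=\sup_n\ \max_{\rho\in\cS(A_0^n)}f_n\bigl(\Phi^{\ox n}(\rho)\bigr).
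\end{align*}
Fix an integer $K$ and an informationally complete POVM $(M_y)_{y\in\cY}$ on $B_0$, with entries in $\mathbb{Q}(i)$. We define a QAVC $\cN$ with
\[
 A=\CC^K\ox\CC^K\ox A_0,\qquad J=\CC^K\ox\CC^K\ox B_0\ox H
\]
and cost $G=\1\ox\1\ox G_0$. The channel applies $\Phi$ to $A_0$ and discards $H$. It then measures each party's two label registers in the standard basis, and each party's $B_0$ with $(M_y)$. This gives two triples $(t,z,y)$, each made of a \emph{tag symbol}, a \emph{data symbol} and a measurement result. Bob receives the two triples as an unordered pair.

\begin{proposition}\label{prop:threshold}
Let $\cN$ and $G$ be as just defined.
\begin{enumerate}
\item[(i)] If $\Lambda>\kappa$, then $\Cd(\cN,G,\Lambda)=0$.
\item[(ii)] If $0<\gamma<\frac13$ and $\Lambda<(1-\gamma)\kappa$, then
$\Cd(\cN,G,\Lambda)\geq\gamma\log K-1$.
\end{enumerate}
\end{proposition}

\begin{proof}
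(i) Consider a code of length $n$ with $M\geq2$ messages. Let $\omega_m$ be obtained from $\rho_m$ by dephasing the labels and applying $\Phi^{\ox n}$. Then
\[
 \cN^{\ox n}(\rho_m\ox\sigma)=\cU(\omega_m\ox\tr_{H^n}\sigma),
\]
where the channel $\cU$ is invariant under exchange of its two inputs. Treating each label string separately, we find an extension $\sigma_m$ of $\omega_m$ to $J^n$ with $\tr\sigma_mG^{(n)}\leq\kappa$.

Let $\Pi$ project onto $\{G^{(n)}\leq\Lambda\}$. By Markov's inequality, $\tr\sigma_m\Pi\geq p:=1-\kappa/\Lambda$. The state $\tilde\sigma_m\propto\Pi\sigma_m\Pi$ is admissible. With $F(\alpha,\beta)=\|\sqrt\alpha\sqrt\beta\|_1$, we have $F(\sigma_m,\tilde\sigma_m)\geq\sqrt p$, and so $\tilde\omega_m=\tr_{H^n}\tilde\sigma_m$ satisfies $F(\omega_m,\tilde\omega_m)\geq\sqrt p$.

The outputs for $(m,\tilde\sigma_{m'})$ and $(m',\tilde\sigma_m)$ are $\cU(\omega_m\ox\tilde\omega_{m'})$ and $\cU(\tilde\omega_m\ox\omega_{m'})$. Their fidelity is at least $p$. Hence, for $m\neq m'$,
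\[
 e(m,\tilde\sigma_{m'})+e(m',\tilde\sigma_m)\geq1-\sqrt{1-p^2}\geq p^2/2 .
\]
The admissible state $\frac1M\sum_m\tilde\sigma_m$ therefore causes error at least $p^2/8$, whatever the block length.

(ii) We may assume $c_0:=\gamma\log K-1>0$. Choose $\lambda$ with $\Lambda/(1-\gamma)<\lambda<\kappa$, and then $\ell$ and $\rho$ such that $\omega=\Phi^{\ox\ell}(\rho)$ has $f_\ell(\omega)>\lambda$. The dual of this semidefinite program is strictly feasible. So there is a Hermitian $X$ on $B_0^\ell$ with
\begin{equation}\label{eq:witness}
 X\ox\1\leq G_0^{(\ell)},\qquad\tr\omega X>\lambda .
\end{equation}
Expand $X=\sum_{y^\ell}h(y^\ell)M_{y_1}\ox\cdots\ox M_{y_\ell}$ with real coefficients, and call $h(y^\ell)$ the \emph{score} of $y^\ell$.

\emph{Encoding.} For every $N$, at most $2^NK^{(1-\gamma)N}$ words in $[K]^N$ agree with a given word in more than $\gamma N$ places. A greedy choice thus gives at least $2^{c_0N}$ words, any two of which agree in at most $\gamma N$ places. We use $n=\ell b$ letters, in $b$ blocks, and two such codes: a data code of length $n$ and a tag code of length $b$.

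The message is $m\in\{0,1\}^{\lfloor c_0n\rfloor}$. As in \cite{Langberg}, a short hash will select it from a list. Take a field $\FF$ with $n^2\leq|\FF|\leq2n^2$, and put $\chi_s(m)=\sum_{i\geq1}m_is^i$ for $s\in\FF$. Alice draws $s$ uniformly and in private, and forms the \emph{tag} $(s,\chi_s(m))$. For large $b$ the tag code has a word $(t_1,\ldots,t_b)$ for every tag. She sends the data word of $m$ in the data registers. In block $j$ she puts $t_j$ in all $\ell$ tag registers, and $\rho$ in $A_0^\ell$.

\emph{Decoding.} Call a tag \emph{visible} if, at every letter, its symbol occurs in one of the two received triples. Define visible messages in the same way. The true tag and the true message are visible. At most two tags are visible: among three, some two would agree in each block, which contradicts $3\gamma b<b$. Likewise, at most two messages are visible.

If only one tag is visible, Bob accepts it. If two are, let $D$ be the set of blocks on which their words differ, so that $|D|\geq(1-\gamma)b$. At every letter of these blocks, each of the two tags matches exactly one triple. Each tag thereby receives a score for every block in $D$, and Bob accepts the tag with the larger total. He then outputs a visible message whose hash fits the accepted tag.

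\emph{Error.} Fix $m$ and an admissible state. Alice's triples are independent of Jamie's. A second visible message is determined by $m$ and Jamie's data symbols, so it is independent of $s$. It has the same hash as $m$ with probability at most $c_0n/|\FF|\to0$.

It remains to show that the true tag is accepted. Condition on $s$ and on all of Jamie's labels, and suppose that two tags are visible. This fixes $D$. The label projectors commute with $G^{(n)}$, so Jamie's conditional state $\sigma$ is still admissible. On $D$, the true tag collects Alice's scores and the other tag collects Jamie's.

Alice's scores are bounded and independent, with mean $\tr\omega X>\lambda$. By Hoeffding's inequality, their total exceeds $(1-\gamma)\lambda b$ except with probability exponentially small in $b$.

For Jamie's scores, put $L=\sum_{y^\ell}e^{\theta h(y^\ell)}M_{y_1}\ox\cdots\ox M_{y_\ell}\ox\1$. By (\ref{eq:witness}) there is a constant $a$ such that, for $0<\theta\leq1$,
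\[
 0\leq L\leq(1+a\theta^2)\1+\theta G_0^{(\ell)}\leq e^{a\theta^2}e^{\theta G_0^{(\ell)}} .
\]
We take the tensor product of these inequalities over $D$, and use $\1\leq e^{\theta G_0^{(\ell)}}$ on the other blocks. His total $Z$ then satisfies
\[
 \EE\,e^{\theta Z}\leq e^{a\theta^2b}\tr\sigma e^{\theta bG^{(n)}}\leq e^{(a\theta^2+\theta\Lambda)b}.
\]
Since $\Lambda<(1-\gamma)\lambda$, a small $\theta$ makes $\Pr\{Z\geq(1-\gamma)\lambda b\}$ exponentially small. All bounds are uniform in the message and in the jammer state.
\end{proof}

Next we choose $\Phi$ and $G_0$ so that $\kappa$ detects the quantum capacity of $\cM:\cL(A')\to\cL(B')$. Given $q>0$, set
\[
 r=\lceil2q\rceil,\qquad u=\tfrac12\bigl(1+\tfrac qr\bigr)\leq\tfrac34 .
\]
The input $A_0$ consists of $A'$ and $r$ qubits. The channel $\Phi$ applies $\cM$ to $A'$, and independently replaces each qubit by an orthogonal erasure flag with probability $u$. The system $H$ has a six-dimensional \emph{hint} register for each qubit, with basis labelled by the Pauli matrices and their negatives. The cost is
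\[
 G_0=\frac12\Bigl(\1-\frac1r\sum_{i=1}^r\sum_{P}P_i\ox\proj{P}_i\Bigr),
\]
where $P_i$ acts as $P$ on the $i$-th qubit and as $0$ on its flag. So Jamie saves cost by predicting a Pauli measurement of his choice on each surviving qubit. We have $0\leq G_0\leq\1$, and uniformly random hints show that $\kappa\leq\frac12$.

\begin{proposition}\label{prop:kappa}
For this choice of $\Phi$ and $G_0$:
\begin{enumerate}
\item[(i)] if $Q(\cM)>q$, then $\kappa=\frac12$;
\item[(ii)] if $Q(\cM)<q$, then $\kappa\leq\frac12-\frac{q-Q(\cM)}{40r}$.
\end{enumerate}
\end{proposition}

The proof combines known tools. Part (i) is a decoupling argument of the kind used in \cite{HP}. Part (ii) uses the area theorem for erasure channels \cite{AKB}, which also plays a role in \cite{Xiao}, and the relation between collision entropy and the pretty good measurement \cite{BCW}.

\begin{proof}
Consider an input $\rho$ of length $\ell$, and let $R=R_1\cdots R_n$ be its $n=r\ell$ qubits. Note that $(2u-1)n=q\ell$. Apply $\cM^{\ox\ell}$, and purify the result to a state $\Omega$ on $RB'^\ell E$. Let $I\subset[n]$ be the random set of erased qubits, and put $E_I=R_IE$.

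Both $\omega=\Phi^{\ox\ell}(\rho)$ and the cost are block diagonal in $I$, and $E_I$ purifies the block of $\omega$ that belongs to $I$. The extensions of this block are exactly the states obtained by applying a channel from $E_I$ to $H^\ell$. Since the cost is also diagonal in the hints,
\begin{equation}\label{eq:guess}
 f_\ell(\omega)=\frac12-\frac1{2n}\,\EE_I\max\sum_{i\notin I}\bigl\langle P^{(i)}\bigr\rangle .
\end{equation}
Here the maximum is over measurements on $E_I$ whose outcome is a list of signed Pauli matrices $(P^{(i)})_{i\notin I}$, and $\langle P^{(i)}\rangle$ is the expected result of then measuring $P^{(i)}$ on $R_i$. Below, $\pi$ denotes a maximally mixed state.

(i) Fix $q'$ with $q<q'<\min\{Q(\cM),r\}$, and let $k=\lceil q'\ell\rceil$. As $\ell\to\infty$, there are codes that send $k$ qubits through $\cM^{\ox\ell}$ with entanglement fidelity tending to one. Encode half of a maximally entangled state, and call the other half $R_0$. By Uhlmann's theorem, there are states $\tau^E$ with
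\[
 \epsilon_\ell:=\|\Omega^{R_0E}-\pi\ox\tau^E\|_1\to0 .
\]
We obtain $\rho$ by embedding $R_0$ in $R$ with a Haar random isometry $V$. The marginal of $V\pi V^\dagger$ on any $j$ qubits has expected purity at most $2^{-j}+2^{-(n-j)-k}$, by the standard second moment formula. Its expected trace norm distance from $\pi$ is thus at most $2^{(2j-n-k)/2}$. For $i\notin I$ this gives
\[
 \EE_V\bigl\|\Omega^{R_iE_I}-\pi^{R_iR_I}\ox\tau^E\bigr\|_1\leq\epsilon_\ell+2^{(2|I|+2-n-k)/2}.
\]
The trace norm on the left bounds $\langle P^{(i)}\rangle$ for every measurement on $E_I$. Indeed, $\langle P^{(i)}\rangle$ is the mean of an observable of norm at most one whose mean in $\pi\ox\tau$ is zero.

With probability tending to one, $|I|\leq un+n^{2/3}$, and then $2|I|-n-k\leq(q-q')\ell+o(\ell)$. So the second term of (\ref{eq:guess}) tends to zero on average over $V$. Hence $\kappa=\frac12$.

(ii) Now $\ell$ and $\rho$ are arbitrary, and we write $Q=Q(\cM)$. Let $\phi(v)$ be the expectation of the conditional entropy $S(R_I|E)$ when $I$ contains each index independently with probability $v$. Then $\phi(0)=0$. By purity, $\phi(1)$ is the coherent information $-S(R|B'^\ell)$. This is convex in the input state, so the quantum capacity theorem \cite{Devetak} gives $\phi(1)\leq\ell Q$. Differentiating the polynomial $\phi$,
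\[
 \phi'(v)=\sum_{i=1}^n\EE\bigl[S(R_i|E_I)\,\big|\,i\notin I\bigr].
\]
This is at least $-n$, and by strong subadditivity it does not increase with $v$. Therefore
\[
 \ell Q\geq\int_0^1\phi'(v)\,\mathrm{d}v\geq u\phi'(u)-(1-u)n .
\]
Since $(1-u)n=un-q\ell$, we get $u(n-\phi'(u))\geq(q-Q)\ell$. At the actual erasure probability $u$ it follows that
\begin{equation}\label{eq:deficit}
\begin{split}
 \EE_I\sum_{i\notin I}\bigl(1-S(R_i|E_I)\bigr)&=(1-u)\bigl(n-\phi'(u)\bigr)\\
 &\geq\tfrac14(q-Q)\ell .
\end{split}
\end{equation}

Jamie needs one measurement that exploits these deficits for all $i$ together. Fix $I$, and put $\tau=\Omega^{E_I}$ and $\tau_{i,P}=\tr_{R_i}P_i\,\Omega^{R_iE_I}$. We restrict $E_I$ to the support of $\tau$. Jamie picks one of the three Pauli matrices $P$ uniformly at random. Let $\tau_x$ be the subnormalized state that $E_I$ would have if $P$ were measured on all surviving qubits with results $x=(x_i)_{i\notin I}$. He applies the POVM $(\tau^{-1/2}\tau_x\tau^{-1/2})_x$ to $E_I$ and announces $P^{(i)}=x_iP$. Because $\sum_xx_i\tau_x=\tau_{i,P}$, the value of $\langle P^{(i)}\rangle$ given $P$ is
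\[
 a_{i,P}=\tr\tau^{-1/2}\tau_{i,P}\,\tau^{-1/2}\tau_{i,P}.
\]
The relative entropy is at most the sandwiched R\'enyi divergence $\widetilde D_2(\alpha\|\beta)=\log\tr\beta^{-1/2}\alpha\beta^{-1/2}\alpha$ \cite{Renyi}. Inserting $\Omega^{R_iE_I}=\frac12(\1\ox\tau+\sum_PP\ox\tau_{i,P})$, we find
\[
 1-S(R_i|E_I)=D(\Omega^{R_iE_I}\|\pi\ox\tau)\leq\log\Bigl(1+\sum_Pa_{i,P}\Bigr).
\]
Averaging over the three choices of $P$ thus gives $\langle P^{(i)}\rangle\geq\frac{\ln2}3(1-S(R_i|E_I))$ for all $i\notin I$ at once. With (\ref{eq:guess}) and (\ref{eq:deficit}),
\[
 f_\ell(\omega)\leq\frac12-\frac{\ln2}{24}\cdot\frac{q-Q}{r}\leq\frac12-\frac{q-Q}{40r}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Take $\Phi$ and $G_0$ as in Proposition~\ref{prop:kappa}, and set
\[
 \gamma=\frac1{80r},\qquad\Lambda=\frac12-\gamma,\qquad K=2^{80r(c+1)} .
\]
If $Q(\cM)>q$, then $\kappa=\frac12$ and $\Lambda<(1-\gamma)\kappa$. Proposition~\ref{prop:threshold}(ii) gives capacity at least $\gamma\log K-1=c$. If $Q(\cM)\leq q-1$, then $\kappa\leq\frac12-2\gamma<\Lambda$, and Proposition~\ref{prop:threshold}(i) gives capacity zero. Apart from $\cM$, all ingredients are explicit matrices over $\mathbb{Q}(i)$.
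\end{proof}

To apply this, we quote the following result from a recent preprint of Xiao \cite[Prop.~2 and Thm.~3]{Xiao}. From a program one can compute a channel $\cM$ with algebraic Choi matrix, and rationals $q_-,q_+$ with $q_+-q_->8$, such that $Q(\cM)\geq q_+$ if the program halts on empty input and $Q(\cM)\leq q_-$ otherwise.

\begin{corollary}\label{cor:undecidable}
From a program and an integer $c\geq1$ one can compute a finite dimensional QAVC $\cN$ with classical output, a cost observable $G$ and a budget $\Lambda$, all with algebraic entries, such that $\Cd(\cN,G,\Lambda)\geq c$ if the program halts on empty input, and $\Cd(\cN,G,\Lambda)=0$ otherwise.

Hence no algorithm decides whether the capacity under a jamming budget is positive, and none approximates it to within a fixed additive error.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:reduction} to Xiao's channel with $q=q_-+1$. (Should $q_-$ be negative, the program halts, and we use a noiseless two-qubit channel and $q=1$ instead.)
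\end{proof}

\begin{remark}
With shared randomness, these channels achieve rate $c$ in both cases and at any budget. Alice and Bob share $s,s'\in\FF$, and Alice encodes $(m,\chi_s(m)+s')$ in the data code. The competing visible word is independent of $s$, so a wrong message passes the check with vanishing probability. The undecidable property is therefore whether Jamie can exploit the lack of a key.

Classical symmetrizability is known to be uncomputable when the channel is supplied through approximations of real numbers \cite{BSP}. That obstacle disappears for algebraic entries, where the test is a linear program. Corollary~\ref{cor:undecidable} concerns such exact descriptions.
\end{remark}

\section{Discussion and Outlook}

For finite dimensional systems and an unconstrained jammer, the quantum analogue of symmetrizability is the existence of a symmetrizing pair. As in the classical theory, one single-letter attack defeats all codes. The differences are that two maps may be needed, and that they are subject to a tensor-stable positivity condition.

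We have not eliminated the tensor powers from that condition in general. By Theorem~\ref{thm:tsp}, replacing it with the semidefinite criterion amounts to solving the problem of \cite{MRW}. The qubit case of that problem rests on the distillability of all states with non-positive partial transpose, which is now known to fail from dimension three on \cite{Faisal}. A weaker statement would already be of interest.

\begin{question}
Is it decidable whether a finite dimensional QAVC with algebraic entries and no budget is symmetrizable?
\end{question}

By Theorem~\ref{thm:tsp}, a negative answer would imply that non-trivial tensor-stable positive maps exist.

Under a budget, the difficulty lies in the cost. For the channels of Section~IV it is plain which signal Jamie should forge, but his cheapest way to forge it is a collective operation on the whole block. Theorem~\ref{thm:reduction} shows, independently of \cite{Xiao}, that any criterion in the manner of Csisz\'ar and Narayan must be able to estimate the quantum capacity of every channel. Our construction lets the dimensions grow with the instance, and it uses quantum inputs for both Alice and Jamie. We do not know whether positivity remains undecidable in fixed dimensions, or when the jammer is classical.

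\end{document}
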